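\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\tN}{\widetilde N}

\title{Sharp Benefits and Costs of Superposed Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Superposing Hawkes processes that share an infectivity matrix is known to tighten an upper bound on excess risk when their exogenous intensities are diverse enough.
We remove the diversity condition and replace the comparison of upper bounds by minimax rates.
Consider $M$ stationary sequences with $D$ event types of comparable overall frequency, each with at most $I$ expected events in a window of length $T$.
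We determine the minimax excess risks of superposed and multi-task learning up to constants, and show that the former is smaller by a factor of order $(M+D)/D$ when $MI\geq T$.
We also determine the cost. When the sequences are superposed in groups of $K$, the minimax squared error of the infectivity matrix is of order $\frac{D^2}{MI}+\frac{D^2K}{MT}$, whenever this is at most one.
An explicit estimator attains this rate without knowing the exogenous intensities, even if each sequence has less than one event on average.
\end{abstract}

\section{Introduction}
If we merge the events of $M$ point processes $\{N^m\}_{m=1}^M$ and forget their sources, we obtain the superposition $N=\sum_m N^m$.
For Hawkes processes~\citep{hawkes} with individual exogenous intensities $\mu^m\in\mathbb{R}^D$ and a shared infectivity matrix $A$, this operation reduces the number of parameters from $D(M+D)$ to $D(1+D)$.
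\citet{xu} proposed to exploit this reduction.
For sequences with $I$ events each, their Theorem~3.2 rests on the excess risk bound
\begin{equation}\label{old}
\mathcal{O}\Bigl(\frac{B_A+B_{\Sigma\mu}+D(1+D)B_\mu\log\bigl(1+\frac{MI}{D(1+D)}\bigr)}{MI}\Bigr)
\end{equation}
for superposed learning, where $B_A$, $B_\mu$ and $B_{\Sigma\mu}$ bound $\|A\|_F^2$, $\|\mu^m\|^2$ and $\|\sum_m\mu^m\|^2$.
The theorem says that (\ref{old}) is below the corresponding bound for multi-task learning if $B_{\Sigma\mu}$ is small enough.
This is a diversity condition: for identical $\mu^m$ we have $B_{\Sigma\mu}=M^2B_\mu$, and (\ref{old}) grows with $M$.
Several questions remain.
\emph{Is diversity needed? Are the risks ordered, or only their upper bounds? How accurately can $A$ be learned from superposed data?}

We answer these questions for stationary processes observed on $[0,T]$. Write $\nu=I/T$.
Theorem~\ref{thm:risk} identifies the minimax excess risks of the two strategies, for the standard least squares contrast, as
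\[
\frac{\nu^2}{MI}\Bigl(D+\frac{D}{M\nu}\Bigr)\quad\text{(superposed)},\qquad
\frac{\nu^2}{MI}\Bigl(M+D+\frac{D}{\nu}\Bigr)\quad\text{(multi-task)}.
\]
Here $\nu^2$ is at most of order $DB_\mu$. Thus for $M\nu\ge1$ the terms $B_A$ and $B_{\Sigma\mu}$ and the logarithm in (\ref{old}) all disappear.
Behind this result is Theorem~\ref{thm:A}, which gives the minimax rate $D^2(1+K\nu)/(MI)$ for learning $A$ from sequences superposed in groups of $K$.
Both theorems are nonasymptotic, and their lower bounds match whenever the relevant rate for $A$ is at most one.
They assume that the event types have comparable aggregate frequencies and that $T$ exceeds a constant.
Theorem~\ref{thm:w} needs neither assumption. It treats the weighted loss of \citet{xu} itself, and gives a bound in probability that is smaller than (\ref{old}) and free of $B_{\Sigma\mu}$.

\section{Related work}
\subsection{Superposed point processes}
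The theory of superposition goes back at least to the work of \citet{cox} on renewal processes.
\citet{xu} introduced superposition as a strategy for learning Hawkes processes.
\citet{xcc} extended it to maximum likelihood estimation and to superposition in groups of $K$, again by comparing two upper bounds under a condition on the superposed exogenous intensities.
These two papers are the closest to ours. Neither proves a minimax lower bound.
In a related discrete setting, \citet{bernstein} estimated a Markov chain from the aggregate counts of a stationary population by the method of moments.
\citet{gao} showed that a stationary Hawkes process with a large exogenous intensity is approximately Gaussian, which suggests that the information in a superposed sequence saturates.
Our lower bound locates this saturation.

\subsection{Hawkes processes}
The least squares contrast used below was analyzed by \citet{rbs}, \citet{hansen} and \citet{bacry20}.
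Recent work treats ordinary least squares and general estimating equations as $T\to\infty$~\citep{poignard,davis}, and the recovery of sparse networks~\citep{linker,mossel}.
These results concern one trajectory. They do not cover many short sequences with different unknown exogenous intensities, which is a case of the multi-task setting of \citet{luo}.

Our proofs build on several known ideas.
The martingale expansion in Lemma~\ref{lem:lin} is from \citet{bacry12}, and our estimating equation is a projection of the Wiener--Hopf equation of \citet{bacry16}.
The $\mu^m$ are incidental parameters in the sense of \citet{neyman}, and removing them by centering causes a bias familiar from dynamic panel models~\citep{nickell}.
Solving a bias-corrected equation is a remedy from that literature~\citep{bun}; see \citet{dhaene} for vector autoregressions.
The lower bound combines Assouad's method~\citep{tsybakov} with the likelihood formula of \citet{jacod}. \citet{linker} used that formula with Fano's inequality for support recovery.

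\section{Superposed Hawkes Processes}
\subsection{Learning Hawkes processes by least squares}\label{sec:model}
Fix a known bounded probability density $\kappa$ with $\kappa(t)=0$ for $t\le0$, and constants $\rho\in(0,1)$ and $b\ge4$.
The exponential kernel is one example, and no tail condition is imposed.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $(\kappa,\rho,b)$.
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_p$ for the $L^p$ norm of a function. Let
\[
\mathcal{A}=\{A\in[0,\infty)^{D\times D}:\|A\|\le\rho\}.
\]
For $\mu\in[0,\infty)^D$ and $A\in\mathcal{A}$, let $HP(\mu,A)$ be the stationary Hawkes process with intensity
\[
\lambda(t)=\mu+Ax(t),\qquad x(t)=\int_{\mathbb{R}}\kappa(t-s)\,dN(s).
\]
Its mean rate is $\bl=(\Id-A)^{-1}\mu$. We put $\Lambda=\diag(\bl)$, $L=\one^\top\bl$ and $\Sigma=\operatorname{Cov}(x(0))$.

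We consider independent processes $N^m\sim HP(\mu^m,A)$, $m=1,\dots,M$, with mean rates $\bl^m$, observed on $[0,T]$ only.
Given $I>0$, put $\nu=I/T$ and $\ell=M\nu/D$.
The class $\Theta$ consists of all $(\mu^1,\dots,\mu^M,A)$ such that
\begin{align}
\one^\top\bl^m&\le\nu\quad\text{for every }m,\label{C1}\\
\ell/b\le\textstyle\sum_m\bl^m_d&\le b\ell\quad\text{for every }d.\label{C2}
\end{align}
By (\ref{C1}), each sequence has at most $I$ expected events.
Condition (\ref{C2}) concerns only the aggregate, so the $\mu^m$ may be identical, have disjoint supports, or be anything in between.
Some lower bound on the rates is needed for learning $A$, since a type that never occurs leaves its column unidentified.

A sum of independent processes $HP(\mu^m,A)$ is $HP(\sum_m\mu^m,A)$~\citep[Theorem~3.1]{xu}.
For $M=nK$, the \emph{$K$-superposed data} are the sums $N^{(1)},\dots,N^{(n)}$ over a fixed partition of the sequences into $n$ groups of size $K$.
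Thus $K=1$ is the multi-task setting and $K=M$ is full superposition.

The least squares risk of a candidate $\theta'=(\mu',A')\in\mathbb{R}^D\times\mathbb{R}^{D\times D}$ on a fresh copy of $HP(\mu,A)$ is
\[
R(\theta')=\E\Bigl[\int_0^1\|\mu'+A'x(t)\|^2dt-2\int_0^1(\mu'+A'x(t))^\top dN(t)\Bigr].
\]
With $\theta^*=(\mu,A)$, the excess risk equals $\E\|\mu'+A'x(0)-\lambda(0)\|^2$. That is,
\begin{equation}\label{excess}
R(\theta')-R(\theta^*)=\|\mu'+A'\bl-\bl\|^2+\tr\bigl((A'-A)\Sigma(A'-A)^\top\bigr).
\end{equation}
A multi-task learner computes $(\hat\mu^1,\dots,\hat\mu^M,\widehat A)$ from the $M$ sequences, and its excess risk is the average of (\ref{excess}) over the $M$ processes.
A superposed learner computes $(\hat\mu,\widehat A)$ from $\sum_mN^m$ alone. Its excess risk is (\ref{excess}) for the superposed process, multiplied by $M^{-2}$ as in \citet{xu}.
We denote the minimax expected values of these excess risks over $\Theta$ by $\mathcal{E}_{multi}$ and $\mathcal{E}_{super}$.

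\subsection{Moments under superposition}
We first consider one process $N\sim HP(\mu,A)$.
Let $dZ=dN-\lambda(t)dt$ and $d\tN=dN-\bl\,dt$, and write $N(f)=\int f\,dN$, and similarly for $Z$ and $\tN$.
Let $S_k$ be a sum of $k$ independent variables with density $\kappa$, with $S_0=0$, and let $(S'_k)$ be an independent copy of $(S_k)$.
For a function $f$, put $f_k(s)=\E f(s+S_k)$.

\begin{lemma}\label{lem:lin}
Let $v=\sum_{k\ge0}\rho^{-k}\one^\top A^k\Lambda(A^\top)^k\one$, so that $v\geq L$. For every bounded integrable Borel function $f$,
\begin{equation}\label{expand}
\tN(f)=\sum_{k\ge0}A^kZ(f_k)
\end{equation}
almost surely and in $L^2$. On bounded intervals, this expansion of the measure $\tN$ converges almost surely in total variation. Moreover, for every $t$,
\begin{align}
\E\|\tN(f)\|^2&\lesssim L\|f\|_2^2,\label{second}\\
\E\bigl[\one^\top\lambda(t)\,\|Z(f)\|^2\bigr]&\lesssim(L^2+v)(\|f\|_2^2+\|f\|_4^2).\label{third}
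\end{align}
Finally, with $s_{kl}=\int\kappa^{*(k+1)}\kappa^{*(l+1)}$,
\begin{equation}\label{Sigma}
\Sigma=\sum_{k,l\ge0}s_{kl}A^k\Lambda(A^\top)^l,\qquad
\frac{\|\kappa\|_2^2}{4}\min_d\bl_d\,\Id\preceq\Sigma\preceq\frac{\|\kappa\|_2^2}{(1-\rho)^2}\max_d\bl_d\,\Id.
\end{equation}
\end{lemma}
\begin{proof}
Since $\lambda(t)-\bl=A\int\kappa(t-s)d\tN(s)$, Fubini's theorem gives $\tN(f)=Z(f)+A\tN(f_1)$. Hence
\[
\tN(f)=\sum_{k<j}A^kZ(f_k)+A^j\tN(f_j).
\]
The total variation measures of $Z$ and $\tN$, summed over coordinates, have mean at most $2L\,dt$.
Also $\|A^k\|\le\rho^k$ and $\int(|f|)_k=\|f\|_1$.
So the series converges absolutely and the remainder tends to zero, almost surely.
Applying these bounds to the indicator of an interval gives convergence in total variation.
The martingale isometry gives $\E[Z(f)Z(f')^\top]=\Lambda\int ff'$.
As $\|f_k\|_2\le\|f\|_2$, Minkowski's inequality yields convergence in $L^2$ and (\ref{second}).

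In the same way, using the Cauchy--Schwarz inequality with weights $\rho^k$,
\[
\operatorname{Var}(\one^\top N(f))\le\|f\|_2^2\Bigl(\sum_k\sqrt{\one^\top A^k\Lambda(A^\top)^k\one}\Bigr)^2\le\frac{v\|f\|_2^2}{1-\rho}.
\]
By (\ref{expand}), $\lambda(t)-\bl=\sum_{k\ge1}A^kZ(\kappa^{*k}(t-\cdot))$, so the same estimate gives $\E(\one^\top\lambda(t))^2\lesssim L^2+v$.
For a uniform sign vector $\eta\in\{\pm1\}^D$ we have $\|Z(f)\|^4\le\E_\eta(\eta^\top Z(f))^4$.
The coordinates of $N$ have no common jumps, so for every $\eta$ the martingale with terminal value $\eta^\top Z(f)$ has total quadratic variation $\one^\top N(f^2)$.
The Burkholder--Davis--Gundy inequality therefore gives
\[
\E\|Z(f)\|^4\lesssim\E(\one^\top N(f^2))^2\lesssim L^2\|f\|_2^4+v\|f\|_4^4.
\]
Now (\ref{third}) follows from the Cauchy--Schwarz inequality.

Let $G(t)=\sum_k\kappa^{*(k+1)}(t)A^k$. By (\ref{expand}), $x(0)-\bl=\int G(-s)dZ(s)$, so $\Sigma=\int G\Lambda G^\top dt$.
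This gives the series and the upper bound in (\ref{Sigma}).
For $w\in\mathbb{R}^D$ we have $\kappa w=G^\top w-A^\top(\kappa*G^\top w)$.
Young's inequality gives $\|\kappa\|_2\|w\|\le2(\int\|G^\top w\|^2dt)^{1/2}$, which proves the lower bound.
\end{proof}

We return to the $M$ processes. From now on $N$, $\bl$, $\Lambda$ and $\Sigma$ refer to their full superposition.
We center each group by its own empirical rate,
\[
\xi^{(g)}(dt)=dN^{(g)}(t)-T^{-1}N^{(g)}([0,T])\,dt,
\]
and define
\[
Q(q)=\frac1T\sum_{g=1}^n\iint_{[0,T]^2}q(t-s)\,\xi^{(g)}(dt)\,\xi^{(g)}(ds)^\top .
\]
We use $q=\kappa$ and $q=\psi$, where $\psi(u)=\int\kappa(y)\kappa(u+y)dy$ is an even probability density bounded by $\|\kappa\|_\infty$.
The next lemma shows that the mean of $Q(q)$ depends on the $MD$ exogenous parameters only through the $D$ rates of the superposed process.

\begin{lemma}\label{lem:quad}
Let $T\ge1$ and $q\in\{\kappa,\psi\}$. There are numbers $c_{kl}(q)$, depending only on $\kappa$, $q$ and $T$, with $|c_{kl}(q)|\lesssim1$, such that on $\Theta$
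\begin{equation}\label{quad}
\E Q(q)=\sum_{k,l\ge0}c_{kl}(q)A^k\Lambda(A^\top)^l,\qquad
\E\|Q(q)-\E Q(q)\|_F^2\lesssim\frac{M\nu(1+K\nu)}{T}.
\end{equation}
As $T\to\infty$, we have $c_{kl}(\psi)\to s_{kl}$, $c_{k+1,l}(\kappa)\to s_{kl}$ and $c_{0l}(\kappa)\to0$.
\end{lemma}
\begin{proof}
Define $h=0$ outside $[0,T]^2$, and on this square let
\[
h(t,s)=q(t-s)-\frac1T\int_0^Tq(t-s')ds'-\frac1T\int_0^Tq(t'-s)dt'+\frac1{T^2}\iint_{[0,T]^2}q(t'-s')dt'ds'.
\]
Replacing $N^{(g)}$ by $\tN^{(g)}$ does not change $\xi^{(g)}$. Therefore
\[
Q(q)=\frac1T\sum_g\iint h(t,s)\,d\tN^{(g)}(t)\,d\tN^{(g)}(s)^\top .
\]
Each of the three averages in $h$ lies in $[0,1/T]$, so $|h(t,s)-q(t-s)|\le2/T$ on the square.
In particular $|h|\le\|\kappa\|_\infty+2$, and the integral of $|h|$ in either variable is at most $3$.

Put $h_{kl}(t,s)=\E h(t+S_k,s+S'_l)$ and $c_{kl}(q)=T^{-1}\int h_{kl}(t,t)dt$. With $U=S_k-S'_l$,
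\[
\bigl|c_{kl}(q)-\E[(1-|U|/T)_+\,q(U)]\bigr|\le2/T.
\]
So $c_{kl}(q)$ is bounded and tends to $\E q(U)$.
The stated limits follow from $\E\psi(S_k-S'_l)=\E\kappa(S_{k+1}-S'_l)=s_{kl}$ and $\kappa(-S'_l)=0$.

Fix a group $g$, and let $Z^{(g)}$, $\lambda^{(g)}$, $\Lambda_g$, $L_g$ and $v_g$ be the quantities of Lemma~\ref{lem:lin} for $N^{(g)}$.
Convergence in total variation gives
\begin{equation}\label{double}
\iint h\,d\tN^{(g)}d\tN^{(g)\top}=\sum_{k,l}A^kJ_{kl}(A^\top)^l,\qquad
J_{kl}=\iint h_{kl}(t,s)\,dZ^{(g)}(t)\,dZ^{(g)}(s)^\top .
\end{equation}
We split $J_{kl}$ over the sets $\{s=t\}$, $\{s<t\}$ and $\{s>t\}$.

The first part is $\diag(N^{(g)}(f))$ with $f(t)=h_{kl}(t,t)$. Its mean is $Tc_{kl}(q)\Lambda_g$.
Jensen's inequality gives $\|f\|_2^2\lesssim T$, so by (\ref{second}) its mean squared deviation is $\lesssim L_gT\le v_gT$.

The second part is $\int dZ^{(g)}(t)V(t)^\top$, where $V(t)=\int_{s<t}h_{kl}(t,s)dZ^{(g)}(s)$ is predictable.
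For $p\in\{2,4\}$, the Minkowski and Jensen inequalities give
\[
\int\|h_{kl}(t,\cdot)\|_p^2\,dt\le\int\|h(t,\cdot)\|_p^2\,dt\lesssim T .
\]
By (\ref{third}), $\int\E[\one^\top\lambda^{(g)}(t)\|V(t)\|^2]dt\lesssim(L_g^2+v_g)T$.
So this part has mean zero, and by the isometry its expected squared Frobenius norm is $\lesssim(L_g^2+v_g)T$.
The third part is handled in the same way after transposition.

The series (\ref{double}) therefore converges in $L^2$.
Its mean is $T\sum_{k,l}c_{kl}(q)A^k\Lambda_g(A^\top)^l$, and its mean squared deviation is $\lesssim(L_g^2+v_g)T$.
We now sum over the independent groups. We have $\sum_g\Lambda_g=\Lambda$, and (\ref{C1}) and (\ref{C2}) give
\[
\sum_gL_g^2\le K\nu\cdot M\nu,\qquad
\sum_gv_g\le b\ell\sum_k\rho^{-k}\|(A^\top)^k\one\|^2\le\frac{bM\nu}{1-\rho}.
\]
This proves (\ref{quad}).
\end{proof}

\subsection{Learning the infectivity matrix}
For an infinite window, Lemma~\ref{lem:quad} would give the normal equation $\E Q(\kappa)=A\,\E Q(\psi)$.
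For a finite window the equation is biased, and more sequences do not reduce the relative bias.
However, we know the bias exactly. Put $\beta_{kl}=c_{kl}(\kappa)-c_{k-1,l}(\psi)$, with $c_{-1,l}=0$. Then
\begin{equation}\label{bias}
\E Q(\kappa)-A\,\E Q(\psi)=\mathcal{B}(A,\Lambda),\qquad\text{where }\ \mathcal{B}(A,\Lambda)=\sum_{k,l\ge0}\beta_{kl}A^k\Lambda(A^\top)^l .
\end{equation}
Let $\gamma=\|\kappa\|_2^2/(8b)$ and $\hat\lambda=N([0,T])/T$.
Let $\widehat\Lambda$ be the diagonal matrix with entries $\min\{\hat\lambda_d,b\ell\}$.
Let $\widehat\Sigma$ be the symmetric matrix $Q(\psi)$ with all eigenvalues below $\gamma\ell$ raised to $\gamma\ell$.
Our estimator $\widehat A$ is the fixed point in $\mathcal{A}$ of
\begin{equation}\label{est}
\Psi(A')=\Pi_{\mathcal{A}}\Bigl[\bigl(Q(\kappa)-\mathcal{B}(A',\widehat\Lambda)\bigr)\widehat\Sigma^{-1}\Bigr],
\end{equation}
where $\Pi_{\mathcal{A}}$ is the Frobenius projection onto the closed convex set $\mathcal{A}$.
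The estimator uses the constants that define $\Theta$, but not the exogenous intensities or any event before time $0$.

\begin{theorem}\label{thm:A}
There is $T_0=T_0(\kappa,\rho,b)\ge1$ with the following property. Let $T\ge T_0$, $D\ge2$, $I>0$ and $M=nK$, and put
\[
\varepsilon_K=\frac{D^2(1+K\nu)}{MI}=\frac{D^2}{MI}+\frac{D^2K}{MT}.
\]
Then $\Psi$ is a $\frac12$-contraction on $\mathcal{A}$ for every data set, and
\[
\min\{1,\varepsilon_K\}\lesssim\inf_{\widetilde A}\sup_\Theta\E\|\widetilde A-A\|_F^2\le\sup_\Theta\E\|\widehat A-A\|_F^2\lesssim\varepsilon_K,
\]
where the infimum is over all estimators based on the $K$-superposed data.
The lower bound holds even if the $\mu^m$ are known and $\|A\|_F^2\le2$.
\end{theorem}
\begin{proof}
\emph{Upper bound.}
By Lemma~\ref{lem:quad} and dominated convergence, we can choose $T_0\geq1$ so that for all $T\ge T_0$,
\begin{equation}\label{T0}
b\sum_{k,l}|c_{kl}(\psi)-s_{kl}|\rho^{k+l}\le\gamma,\qquad
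b\sum_{k,l}(k+l)|\beta_{kl}|\rho^{k+l-1}\le\frac\gamma2 .
\end{equation}
By telescoping, $A'\mapsto A'^k\widehat\Lambda(A'^\top)^l$ is Lipschitz on $\mathcal{A}$ in the Frobenius norm, with constant $(k+l)\rho^{k+l-1}b\ell$.
So $\mathcal{B}(\cdot,\widehat\Lambda)$ has Lipschitz constant at most $\gamma\ell/2$.
Since $\|\widehat\Sigma^{-1}\|\le1/(\gamma\ell)$ and $\Pi_{\mathcal{A}}$ is nonexpansive, $\Psi$ is a $\frac12$-contraction. Consequently
\[
\|\widehat A-A\|_F\le2\|\Psi(A)-A\|_F\le\frac{2}{\gamma\ell}\bigl\|Q(\kappa)-\mathcal{B}(A,\widehat\Lambda)-A\widehat\Sigma\bigr\|_F .
\]
By (\ref{Sigma}) and (\ref{C2}), $\Sigma\succeq2\gamma\ell\,\Id$. The first part of (\ref{T0}) then gives $\E Q(\psi)\succeq\gamma\ell\,\Id$.
The matrix $\widehat\Sigma$ is the Frobenius projection of $Q(\psi)$ onto the convex set $\{X\succeq\gamma\ell\,\Id\}$, so it is at least as close to $\E Q(\psi)$ as $Q(\psi)$ is.
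Similarly $\|\widehat\Lambda-\Lambda\|_F\le\|\hat\lambda-\bl\|$. Subtracting (\ref{bias}), we obtain
\[
\ell\,\|\widehat A-A\|_F\lesssim\|Q(\kappa)-\E Q(\kappa)\|_F+\|Q(\psi)-\E Q(\psi)\|_F+\|\hat\lambda-\bl\| .
\]
By (\ref{quad}) and (\ref{second}), the second moment of the right side is $\lesssim M\nu(1+K\nu)/T=\ell^2\varepsilon_K$.

\emph{Lower bound.}
We perturb $A$ in directions that change the types of the events but not the law of their times.
Let $p=\lfloor D/2\rfloor$, so that $D\le3p$, and let $F\in\mathbb{R}^{D\times p}$ have columns $e_{2j-1}-e_{2j}$.
For $\sigma\in\{\pm1\}^{p\times p}$ and $0<\delta\le\rho/D$, put
\[
A_\sigma=\frac\rho D\one\one^\top+\Delta_\sigma,\qquad\Delta_\sigma=\delta F\sigma F^\top,\qquad\mu^m=(1-\rho)\frac\nu D\one .
\]
The matrix $A_\sigma$ is nonnegative and all its row and column sums equal $\rho$.
Hence $\|A_\sigma\|=\rho$ and $\bl^m=(\nu/D)\one$, so these parameters lie in $\Theta$.
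Also $\|A_\sigma\|_F^2=\rho^2+4p^2\delta^2\le2$.

Consider one group, and let $x(t)$ be computed from its events. Its intensity is
\[
\frac{y(t)}{D}\one+\Delta_\sigma x(t),\qquad y(t)=(1-\rho)K\nu+\rho\one^\top x(t).
\]
In the cluster representation~\citep{oakes}, immigrants arrive at total rate $(1-\rho)K\nu$. Every event, whatever its type, has a Poisson$(\rho)$ number of children with independent delays of density $\kappa$.
So the law of the event times, without their types, does not depend on $\sigma$.

Let $P_\sigma$ be the law of the group on $[0,T]$, and let $P_\sigma^H$ be its conditional law given the history $H$ before time $0$.
Let $P_\circ^H$ be the law on $[0,T]$ of the process started from $H$ with intensity $y(t)\one/D$.
This law depends on $H$ only through its event times. Its average $P_\circ$ over $H$ is therefore the same for all $\sigma$.

By the likelihood formula of \citet{jacod}, nonexplosive point processes on $[0,T]$ with positive predictable intensities $\lambda$ and $\lambda'$ have Kullback--Leibler divergence
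\[
\E\int_0^T\sum_d\Bigl(\lambda_d\log\frac{\lambda_d}{\lambda'_d}-\lambda_d+\lambda'_d\Bigr)dt\le\E\int_0^T\sum_d\frac{(\lambda_d-\lambda'_d)^2}{\lambda'_d}dt,
\]
where the expectation is under the first process. Joint convexity of the divergence and stationarity give
\[
\KL(P_\sigma\|P_\circ)\le\E\KL(P_\sigma^H\|P_\circ^H)\le TD\,\E\frac{\|\Delta_\sigma x(0)\|^2}{y(0)} .
\]
We bound the last expectation in two ways.
First, $\|x(0)\|\le\one^\top x(0)\le y(0)/\rho$, so it is at most $\|\Delta_\sigma\|^2K\nu/\rho$.
Second, $\Delta_\sigma\one=0$ gives $\Delta_\sigma x(0)=\Delta_\sigma(x(0)-\E x(0))$.
Since $y(0)\ge(1-\rho)K\nu$, (\ref{second}) shows that it is $\lesssim\|\Delta_\sigma\|^2$. Thus
\[
\KL(P_\sigma\|P_\circ)\lesssim TD\|\Delta_\sigma\|^2\min\{1,K\nu\}.
\]

Now draw $\sigma$ uniformly. We have $\|\Delta_\sigma\|=2\delta\|\sigma\|$, and a $p\times p$ matrix of independent signs satisfies $\E\|\sigma\|^2\lesssim p$~\citep[Theorem~4.4.5]{vershynin}.
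The mutual information between $\sigma$ and the data $\mathcal{X}$ therefore satisfies
\[
\mathcal{I}(\sigma;\mathcal{X})\le n\,\E\KL(P_\sigma\|P_\circ)\le C_1nTp^2\delta^2\min\{1,K\nu\}
\]
for a constant $C_1=C_1(\kappa,\rho)$. Choose
\[
\delta^2=\min\Bigl\{\frac{\rho^2}{D^2},\ \frac{1}{8C_1nT\min\{1,K\nu\}}\Bigr\}.
\]
The entries of $\sigma$ are independent, so $\sum_{i,j}\mathcal{I}(\sigma_{ij};\mathcal{X})\le\mathcal{I}(\sigma;\mathcal{X})\le p^2/8$.
Let $\tau_{ij}$ be the total variation distance between the laws of $\mathcal{X}$ given $\sigma_{ij}=1$ and given $\sigma_{ij}=-1$.
Pinsker's inequality gives $\mathcal{I}(\sigma_{ij};\mathcal{X})\ge\tau_{ij}^2/2$, so the average of the $\tau_{ij}$ is at most $1/2$.
Any guess of $\sigma_{ij}$ is wrong with probability at least $(1-\tau_{ij})/2$, so any guess of $\sigma$ has at least $p^2/4$ wrong entries in expectation.

Given $\widetilde A$, guess $\sigma_{ij}$ by the sign of $\widetilde A_{2i-1,2j-1}-\rho/D$.
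Each wrong guess contributes at least $\delta^2$ to $\|\widetilde A-A_\sigma\|_F^2$. Since $nTK\nu=MI$, the average risk is at least
\[
\frac{p^2\delta^2}{4}\gtrsim\min\Bigl\{1,\frac{D^2\max\{1,K\nu\}}{MI}\Bigr\}\gtrsim\min\{1,\varepsilon_K\}.\qedhere
\]
\end{proof}

The threshold $T_0$ does not depend on $M$, $K$, $D$ or $I$.
In the cold-start situation, where $M\to\infty$ while $K$, $D$, $T$ and $I$ stay fixed, the squared error of $\widehat A$ is of order $1/M$, although the number of unknown parameters grows linearly in $M$.
The multi-task bounds of \citet{xu} and \citet{xcc} do not tend to zero in this regime.

\subsection{Benefits from superposition without diversity}
We can now compare the excess risks themselves.

\begin{theorem}\label{thm:risk}
Let $T\ge T_0$ and $D\ge2$. Then
\begin{equation}\label{risks}
\mathcal{E}_{super}\lesssim\frac{\nu^2}{MI}\Bigl(D+\frac{D}{M\nu}\Bigr),\qquad
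\mathcal{E}_{multi}\lesssim\frac{\nu^2}{MI}\Bigl(M+D+\frac D\nu\Bigr).
\end{equation}
The first bound is tight up to a constant if $\varepsilon_M\le1$. The second is tight up to a constant if $\varepsilon_1\le1$ and $I\ge1$.
In the latter case $\mathcal{E}_{super}\lesssim\mathcal{E}_{multi}$, and if also $M\nu\ge1$, then
\[
\mathcal{E}_{super}\lesssim\frac{D}{M+D}\,\mathcal{E}_{multi}.
\]
\end{theorem}
\begin{proof}
By (\ref{Sigma}), the covariance matrices $\Sigma^m$ of the individual processes sum to $\Sigma$, and all eigenvalues of $\Sigma$ are $\asymp\ell$.
For any estimator $\widetilde A$, the trace terms in (\ref{excess}) therefore contribute $\asymp\ell M^{-2}\|\widetilde A-A\|_F^2$ to the superposed excess risk and $\asymp\ell M^{-1}\|\widetilde A-A\|_F^2$ to the multi-task excess risk. Also,
\begin{equation}\label{ident}
\frac{\ell\varepsilon_M}{M^2}=\frac{\nu^2}{MI}\Bigl(D+\frac{D}{M\nu}\Bigr),\qquad
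\frac{\ell\varepsilon_1}{M}=\frac{\nu^2}{MI}\Bigl(D+\frac D\nu\Bigr).
\end{equation}

For the first upper bound, use $\widehat A$ with $K=M$ and $\hat\mu=(\Id-\widehat A)\hat\lambda$.
Then $\hat\mu+\widehat A\bl-\bl=(\Id-\widehat A)(\hat\lambda-\bl)$.
By (\ref{second}), the first term of (\ref{excess}) contributes $\lesssim M^{-2}\cdot M\nu/T=\nu^2/(MI)$ in expectation.
For the second upper bound, use $\widehat A$ with $K=1$ and $\hat\mu^m=(\Id-\widehat A)N^m([0,T])/T$. The corresponding contribution is $\lesssim\nu/T=\nu^2/I$.
Theorem~\ref{thm:A} and (\ref{ident}) now give (\ref{risks}).

The lower bound of Theorem~\ref{thm:A} shows that, under the stated conditions, $\mathcal{E}_{super}$ and $\mathcal{E}_{multi}$ are at least constant multiples of the respective quantities in (\ref{ident}).
It remains to prove $\mathcal{E}_{multi}\gtrsim\nu/T$ when $M\ge D$ and $I\ge1$.

Take $A=0$ and assign the types to the sequences cyclically.
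Let each sequence be a Poisson process of its assigned type, with rate $r_0=\nu$ or $r_1=\nu(1-\frac1{2\sqrt I})$.
Each type is assigned to between $M/(2D)$ and $2M/D$ sequences, so all $2^M$ configurations lie in $\Theta$.
Consider a sequence of type $d$ and rate $r$, and a candidate $(\mu',A')$ with $a=A'_{dd}$. Then (\ref{excess}) is at least
\[
(\mu'_d-(1-a)r)^2+a^2r\|\kappa\|_2^2 .
\]
The sum of these values over $r\in\{r_0,r_1\}$ is at least $(1-a)^2\nu/(8T)+a^2\nu\|\kappa\|_2^2\gtrsim\nu/T$, because $T\ge1$.
With the other sequences fixed, the data law for $r_1$ has divergence at most $T(r_0-r_1)^2/r_0=1/4$ from that for $r_0$.
Their total variation distance is then at most $1/2$, so the two expected excess risks of this sequence have sum $\gtrsim\nu/T$.
Averaging over the configurations and the sequences finishes the proof.
\end{proof}

If $\|\mu^m\|^2\le B_\mu$ for all $m$, then (\ref{C2}) gives $M\nu/b\le\one^\top\bl\le M\sqrt{DB_\mu}/(1-\rho)$, so $\nu^2\lesssim DB_\mu$.
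For $M\nu\ge1$, our superposed learner thus has excess risk $\lesssim D^2B_\mu/(MI)$. This holds in particular for identical $\mu^m$, where (\ref{old}) diverges with $M$.

Theorem~\ref{thm:risk} uses the standard contrast, whereas (\ref{old}) concerns a weighted loss on cumulative counts.
For the events $(t_i,d_i)$ of the full superposition in $(0,T]$, that loss is
\[
R_w(\mu',A')=\frac1{M^3I}\sum_i\frac1{t_i^2}\Bigl(N_{d_i}((0,t_i])-\int_0^{t_i}(\mu'+A'x(s))_{d_i}\,ds\Bigr)^2,
\]
where $x$ is computed from the whole history, as in Section~\ref{sec:model}.
Its mean is infinite even for a Poisson process, since $\E t_1^{-2}=\infty$. We therefore bound it in probability.

\begin{theorem}\label{thm:w}
Let $T>0$ and $D\geq1$. Assume only that $A\in\mathcal{A}$, that $\|\mu^m\|^2\le B_\mu$ for all $m$, and that (\ref{C1}) holds.
Let $\widehat\Theta$ consist of the true parameter $\theta^*=(\sum_m\mu^m,A)$ and all pairs $((\Id-A')\hat\lambda,A')$ with $A'\in\mathcal{A}$.
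For $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{wbound}
\sup_{\theta'\in\widehat\Theta}R_w(\theta')\lesssim\frac{DB_\mu\log(2+MI/\delta)}{\delta^2MI}.
\end{equation}
The same holds if $R_w$ is evaluated on an independent copy of $N$.
\end{theorem}
\begin{proof}
Let $L=\one^\top\bl$, which we may assume positive, and put
\[
W(t)=\sup_{0\le s\le t}\Bigl(\|\tN((0,s])\|+\Bigl\|\int_0^s(x(s')-\bl)ds'\Bigr\|\Bigr).
\]
By (\ref{expand}), each of the two vectors in $W$ is a series whose $k$-th term is $A^k$ times an average of $Z((-z,s-z])$ over $z$. Here $z$ has the law of $S_k$ for the first vector and of $S_{k+1}$ for the second.
Doob's inequality gives $\E\sup_{s\le t}\|Z((-z,s-z])\|^2\le4Lt$ for every $z$. By Minkowski's inequality, $\E W(t)^2\lesssim Lt$.

For $(\mu',A')\in\widehat\Theta$, the vector $u=\mu'+A'\bl-\bl$ satisfies $\|u\|\le2\|\hat\lambda-\bl\|$.
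The residual vector at time $t$ is $\tN((0,t])-A'\int_0^t(x(s)-\bl)ds-tu$, whose norm is at most $W(t)+2t\|\hat\lambda-\bl\|$.

The maximal ergodic inequality says that a stationary point process of rate $L$ has at most $\alpha t$ points in $(0,t]$ for all $t>0$, except with probability at most $L/\alpha$.
Take $\alpha=2L/\delta$ and work on this event.
With $T_j=2^{-j}T$, $j\geq0$, the interval $(T_j/2,T_j]$ contains at most $\alpha T_j$ events, and none if $\alpha T_j<1$. Therefore
\[
M^3I\sup_{\widehat\Theta}R_w\le8\alpha\sum_{j:\,\alpha T_j\ge1}\frac{W(T_j)^2}{T_j}+8\alpha T\|\hat\lambda-\bl\|^2 .
\]
The right side has mean $\lesssim\alpha L\log(2+\alpha T)$.
Apply Markov's inequality at level $\delta/2$, and use $LT\le MI$ and $L^2\le M^2DB_\mu/(1-\rho)^2$. This gives (\ref{wbound}).
We used no relation between $\hat\lambda$ and the sequence on which $R_w$ is evaluated, so the last claim follows too.
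\end{proof}

Since $R_w\ge0$, (\ref{wbound}) also bounds $|R_w(\theta')-R_w(\theta^*)|$ for all $\theta'\in\widehat\Theta$, on training and on test data.
On training data it bounds the same difference for the minimizer of $R_w$ over any set containing $\theta^*$.
For fixed $\delta$ and $MI\ge D(1+D)$, the right side of (\ref{wbound}) is at most a constant times the last term of (\ref{old}) alone.
For $MI\ge D^3$ it is smaller than that term by a factor of order $D$.
So diversity is unnecessary for the weighted loss as well.

\subsection{The statistical cost of the benefits}
The set $\widehat\Theta$ contains a pair with $A'=0$. Hence a bound such as (\ref{old}) or (\ref{wbound}) does not by itself show that $A$ has been learned.
Likewise, the gain in Theorem~\ref{thm:risk} arises because the average intensity of the population is easier to predict than the $M$ individual intensities.

The effect on $A$ is given by Theorem~\ref{thm:A}.
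As long as $\varepsilon_K\le1$, superposition in groups of $K$ multiplies the minimax error by a factor of order $(1+K\nu)/(1+\nu)$.
It costs only a constant factor precisely when
\[
K\lesssim1+T/I .
\]
Sparse sequences can therefore be merged until the merged sequence has about one event per unit of time.
At the other extreme, from the full superposition no estimator has worst-case error of smaller order than $\min\{1,D^2/T\}$, however large $M$ is.

Diversity does not remove this cost.
If $K$ divides $D$, split the types into $K$ equal blocks, and give the $k$-th member of each group the exogenous intensity $(1-\rho)K\nu/D$ on the $k$-th block and zero elsewhere.
The members of a group then have disjoint supports.
With $A=A_\sigma$ these parameters lie in $\Theta$ and give the same superposed data as in our lower bound, which therefore still applies.
These statements concern optimal estimators. Superposition may still improve a particular suboptimal estimator.

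\section{Conclusions and Future Work}
We have obtained matching upper and lower bounds for learning stationary Hawkes processes from superposed sequences.
Superposition lowers the excess risk without any diversity of the exogenous intensities.
For the infectivity matrix, the minimax error is of order $\frac{D^2}{MI}+\frac{D^2K}{MT}$ when this is at most one, and a bias-corrected moment estimator attains it.

Our minimax results require a known kernel, the balance condition (\ref{C2}) and $T\ge T_0$, and we have not optimized their dependence on $\rho$ and $b$.
Event types with very different frequencies, sparse matrices in the regime $\varepsilon_K>1$, and processes started from an empty history are left for future work.

\end{document}
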